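# Exact Error Control and the Optimal Sample Size for Multiclass, High-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aoshima and Yata (2015) gave a two-stage geometric classifier whose $k$ misclassification rates meet given thresholds in the limit as the dimension grows. We give a sequential procedure whose probability of returning a wrong label meets the thresholds in every dimension and for arbitrary populations. Under their assumptions it needs, to first order, no more observations than theirs, and strictly fewer when $k\ge3$. Under growth conditions on the eigenvalues and means, we then determine the smallest possible total sample size, with its exact constant, for Gaussian populations with unequal covariance matrices. The lower bound covers all adaptive sampling rules. Our procedure attains it without a prior bound on the separation of the classes. For equally spaced collinear means, the sample size falls by a factor of at least $k(k-1)^2/2$.

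**Keywords:** Geometric classifier; HDLSS; Optimal allocation; Sample size determination; Sequential procedure.

**Subject Classifications:** 62H30; 62L10; 62B15.

## 1. INTRODUCTION

In high-dimension, low-sample-size (HDLSS) studies, variables are cheap and labelled observations are expensive. We ask how many observations are needed, and from which classes, to keep every misclassification rate below its own threshold.

Let $\pi_1,\dots,\pi_k$ be $p$-variate populations with unknown means $\mu_i$ and covariance matrices $\Sigma_i>O$. The number $k\ge2$ and the thresholds $\alpha_i\in(0,1/2)$ are fixed, and limits are taken as $p\to\infty$. Let $e(i)$ be the probability of misclassifying a new observation $x_0$ from $\pi_i$. Put
$$d_{ij}=\|\mu_i-\mu_j\|^2,\quad \rho_i=\operatorname{tr}\Sigma_i,\quad \tau_{ij}=\operatorname{tr}(\Sigma_i\Sigma_j),\quad \Delta_{ij}=d_{ij}+\rho_i-\rho_j+\rho_j\log(\rho_j/\rho_i).$$
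Let $\sigma_i=\tau_{ii}^{1/2}$, $\sigma=\max_i\sigma_i$ and $d_{\max}=\max_{i,j}d_{ij}$. Let $\lambda$ be the largest eigenvalue of any $\Sigma_i$. We use the following assumptions where stated.

**(A-i)** There is a constant $K_0$ such that $\operatorname{Var}\{(x-\mu_i)^TA(x-\mu_i)\}\le K_0\operatorname{tr}\{(A\Sigma_i)^2\}$ for $x\in\pi_i$, all $i$ and all symmetric $A$.

**(A-ii)** $\lambda=o(\sigma)$ and $\liminf\min_{i,j}\tau_{ij}/\sigma^2>0$.

**(A-iii)** For $i\ne j$, $\rho_i=O(\rho_j)$ and $(\mu_i-\mu_j)^T\Sigma_i(\mu_i-\mu_j)+\sigma^2(\rho_i-\rho_j)^2/\rho_i^2=o(\Delta_{ij}^2)$.

**Remark 1.1.** These conditions follow from those with the same labels in Aoshima and Yata (2015), where also $\rho_i\asymp p$. In particular, their factor model with bounded fourth moments gives $\operatorname{Var}(y^TBy)=2\operatorname{tr}(B^2)+\sum_r(Ey_r^4-3)B_{rr}^2$, and hence (A-i).

Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. Put $z_i=z_{\alpha_i/(k-1)}$, $z_{(i)}=\max_{j\ne i}z_j$ and $\sigma_{(i)}=\max_{j\ne i}\sigma_j$. Suppose that numbers $\Delta_{iL}$ are given with
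$$0<\Delta_{iL}\le\min_{j\ne i}\min(\Delta_{ij},\Delta_{ji}),\qquad \Delta_{iL}=o(\sigma),\qquad i=1,\dots,k.\tag{1.1}$$
Building on Aoshima and Yata (2011, 2014), Aoshima and Yata (2015, Theorem 3.2 and Remark 3.2) proved that their two-stage misclassification rate adjusted classifier (MRAC) has $\limsup e(i)\le\alpha_i$. It uses $\{1+o_P(1)\}C$ observations, where
$$C=\sum_{i=1}^k\left\{\frac{(z_i+z_{(i)})^2\,\sigma\,\sigma_i^{1/2}(\sigma_i^{1/2}+\sigma_{(i)}^{1/2})}{\Delta_{iL}^2}+1\right\}.\tag{1.2}$$
Their theorem gives no guarantee at a fixed $p$, requires (1.1), and does not say whether $C$ observations are necessary.

Later work treats general quadratic rules and strongly spiked spectra (Aoshima and Yata, 2019a,b; Ishii et al., 2022). Hyodo et al. (2015) proved joint asymptotic normality of multiclass distance scores. Hall and Pham (2010) and Abramovich and Pensky (2019) gave lower bounds on the separation needed with fixed samples. Dobbin and Simon (2007) studied sample size planning for classifiers, and Fu et al. (2005) gave a sequential stopping rule. Certification of error rates on held-out data is well established; see Tong et al. (2018), Angelopoulos et al. (2025) and Rava and Gang (2026). We use that device and show that it costs nothing to first order here. We know of no earlier determination of the optimal total sample size for this problem under adaptive allocation.

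Section 2 gives the procedure and its exact error bound. Section 3 improves (1.2) under the original assumptions and then finds and attains the optimal sample size. Section 4 contains examples. Proofs are in the Appendix.

## 2. EXACT CONTROL OF THE MISCLASSIFICATION RATES

### 2.1. Extended Geometric Classifier

Let $\bar x_j$ and $S_j$ be the mean and unbiased covariance matrix of a training sample from $\pi_j$. Put
$$V_j(x)=\|x-\bar x_j\|^2,\qquad Q_j(x)=(x-\bar x_j)^TS_j(x-\bar x_j),\qquad j=1,\dots,k.$$
A *score* is an affine function of these $2k$ quantities. An *extended geometric classifier* is specified by scores $f_{il}=-f_{li}$, $i\ne l$. It assigns $x$ to $\pi_i$ if $f_{il}(x)>0$ for all $l\ne i$, and to $\pi_k$ if there is no such $i$.

The MRAC compares $\pi_i$ with $\pi_l$ through $V_i$ and $V_l$ alone. Here every class may contribute to every comparison. Distances to all classes were also used as features by Dutta and Ghosh (2016).

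### 2.2. Sequential Procedure

An *allocation* is a vector $n=(n_1,\dots,n_k)$ of sample sizes, with total $|n|$. Choose an even integer $m_0\ge4$, and put $\delta=\min_i\alpha_i/m_0$ and $\gamma_t=\{\log(kt/\delta)/(2t)\}^{1/2}$.

**Step 1:** Compute an allocation $\hat n$ from a pilot sample, using Plan I or Plan II of Section 3. Discard the pilot sample and set $t=2$.

**Step 2:** Bring the training sample from each $\pi_j$ up to size $\hat n_j+t$.

**Step 3:** Draw $t$ new observations from each class. Choose an extended geometric classifier that minimizes the maximum over $i$ of its error frequency in class $i$ minus $\alpha_i$.

**Step 4:** Draw another $t$ new observations from each class. If the error frequency on these is at most $\alpha_i-\delta-\gamma_t$ for every $i$, stop and return the classifier. Otherwise double $t$ and go to Step 2.

Ties are resolved by any measurable convention. Let $N$ count all observations, including those of Steps 1, 3 and 4. Let $\tilde e(i)$ be the error rate of the returned classifier given the data. No label is returned unless the procedure stops, so $e(i)=E\{\tilde e(i)1(N<\infty)\}$.

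**Theorem 2.1.** *For every $p$, arbitrary populations and any rule in Step 1,*
$$P\{N<\infty\text{ and }\tilde e(i)>\alpha_i-\delta\text{ for some }i\}\le\delta,\qquad e(i)\le\alpha_i\quad(i=1,\dots,k).$$

Termination needs assumptions, since two populations could coincide. It is established in the next section.

## 3. SAMPLE SIZE DETERMINATION

From a pilot sample of even size $m$ per class, compute $\bar x_i$, $S_i$, and the covariance matrices $S_i'$, $S_i''$ of its two halves. We use the unbiased estimators
$$\hat\rho_i=\operatorname{tr}S_i,\qquad \hat\tau_{ij}=\operatorname{tr}(S_i'S_j''),\qquad \hat d_{ij}=\|\bar x_i-\bar x_j\|^2-(\hat\rho_i+\hat\rho_j)/m\quad(i\ne j),$$
and $\hat d_{ii}=0$.

### 3.1. A Plan Based on Given Lower Bounds

Put
$$s_i=\frac{\sqrt2\,\Delta_{iL}}{z_i+z_{(i)}},\qquad \beta_{ij}=\frac{2z_i\max(\Delta_{iL},\Delta_{jL})}{z_i+z_j}.$$
For independent standard normal $Z_1,\dots,Z_k$, let $\kappa$ be the smallest number such that
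$$P(s_iZ_i-s_jZ_j<\kappa^{1/2}\beta_{ij}\text{ for all }j\ne i)\ge1-\alpha_i,\qquad i=1,\dots,k.\tag{3.1}$$

**Plan I.** Take $m=m_0$ and $\hat n_i=\lceil4\kappa s_i^{-2}\min(\hat\tau_{ii},\max_{j\ne i}\hat\tau_{jj})\rceil$.

**Theorem 3.1.** *Assume (A-i) to (A-iii) and (1.1). Let $m_0\to\infty$ with $m_0=o(C)$. With Plan I, the procedure stops almost surely for all large $p$, has $e(i)\le\alpha_i$ for all $i$, and satisfies*
$$N\le\{\kappa+o_P(1)\}C.$$

**Remark 3.1.** We have $\beta_{ij}\ge z_i(s_i^2+s_j^2)^{1/2}$. Given $Z_i$, the events in (3.1) are independent, with probabilities decreasing in $Z_i$. By Chebyshev's association inequality, the probability in (3.1) is therefore at least $\Phi(\kappa^{1/2}z_i)^{k-1}$. Hence
$$\kappa\le\max_i\left[\Phi^{-1}\{(1-\alpha_i)^{1/(k-1)}\}/z_i\right]^2.$$
This bound equals $1$ for $k=2$ and is less than $1$ for $k\ge3$. For equal $\alpha_i$ and equal $\Delta_{iL}$, we have $\kappa=h^2/(2z_1^2)$, where $h$ solves $\int\Phi(x+h)^{k-1}d\Phi(x)=1-\alpha_1$ and is Bechhofer's (1954) selection constant. This ratio tends slowly to $1/2$ as $k$ grows.

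### 3.2. The Optimal Plan

Larger savings come from adapting the allocation to the populations. For an allocation $n$ with all $n_j\ge1$, define a *reference model* as follows. Under class $i$, take independent variables
$$Y_{jr}\sim N(d_{ij},4\tau_{ij})\quad(j\le k,\ r\le n_j),\qquad R\sim N(\rho_i,2\tau_{ii}),\tag{3.2}$$
and observe only $R$ and the differences among the $Y_{jr}$. These mimic the distances from $x_0$ to the individual training vectors.

The *margin* of a family of laws indexed by classes is the supremum, over randomized classification rules, of $\min_i(\alpha_i-e_i)$. Here $e_i$ is the error probability under the $i$th law. Let $M(n)$ be the margin of the reference model. It is nondecreasing in each $n_j$. Define
$$C_\star=\min\{|n|:M(n)\ge0\}.\tag{3.3}$$
This number depends on the populations only through the scalars $d_{ij}$, $\tau_{ij}$ and $\rho_i$. Let $\hat M_m(n)$ be the margin when these are replaced by their pilot estimates.

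**Plan II.** Increase the pilot size through $m=m_0,2m_0,4m_0,\dots$ until some $n$ has $|n|\le m^{3/2}$ and $\hat M_m(n)\ge0$. Let $\hat n$ be such an allocation with the smallest total.

In place of (A-iii) and (1.1) we assume:

**(A-iv)** $C_\star$ is finite and tends to infinity, and $\liminf M(n)>0$ for some allocations with $|n|=O(C_\star)$.

**(A-v)** $C_\star\lambda d_{\max}=o(\sigma^2)$ and $C_\star^{3/2}\lambda^2=o(\sigma^2)$. If the $\Sigma_i$ are proportional to one another, the exponent $3/2$ is replaced by $1$.

**Theorem 3.2.** *Assume (A-i), (A-ii), (A-iv) and (A-v). Suppose that the populations are Gaussian, or that they have a common covariance matrix. Let $m_0\to\infty$ with $m_0=o(C_\star)$. With Plan II, $e(i)\le\alpha_i$ for all $i$ and $p$, and*
$$N/C_\star\to1\quad\text{in probability}.$$

**Remark 3.2.** The second part of (A-iv) excludes a boundary case in which some classes differ only in trace and can only just meet their thresholds. It holds automatically if each $|\rho_i-\rho_j|/\sigma$ tends to $0$ or $\infty$; see Lemma A.4. For eigenvalues bounded away from $0$ and $\infty$, (A-v) says that $C_\star d_{\max}=o(p)$ and $C_\star=o(p^{2/3})$. The latter becomes $C_\star=o(p)$ in the proportional case.

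### 3.3. A Lower Bound for All Procedures

Consider any procedure that draws observations one at a time, stops, and returns a classifier. Its choices of population and stopping time may depend on past data and on auxiliary randomness. Let $N_j$ count its observations from $\pi_j$, and let $N=\sum_jN_j$.

For a Euclidean motion $g(x)=Ox+v$, with $O$ orthogonal, let $P_g$ be the law when all populations are moved by $g$. The assumptions and $C_\star$ do not depend on $g$. The procedure may know everything about the populations except $g$.

**Theorem 3.3.** *Let the populations be Gaussian and satisfy (A-ii), (A-iv) and (A-v).*

*(a) Suppose that $\sup_gP_g[N<\infty,\ \max_i\{\tilde e(i)-\alpha_i\}>\eta]\to0$ for every $\eta>0$. Then, for every $\varepsilon\in(0,1)$,*
$$\inf_gP_g\{N\le(1-\varepsilon)C_\star\}\to0.$$
*In particular, $\liminf\sup_gE_g(N)/C_\star\ge1$.*

*(b) Suppose instead that $\limsup\sup_ge(i)\le\alpha_i$ for all $i$, and that $\inf_gP_g(N_j\le n_j\text{ for all }j)\to1$ for nonrandom allocations $n$. Then $\liminf|n|/C_\star\ge1$.*

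**Remark 3.3.** Our procedure meets the hypothesis of (a) by Theorem 2.1, and Theorem 3.2 holds along every sequence of motions. Plan II is therefore first-order optimal for each Gaussian configuration covered by these theorems. Part (b) treats the unconditional criterion of Aoshima and Yata (2015) for procedures which, like theirs, have asymptotically nonrandom sample sizes. All our sample size results are of first order. Steps 3 and 4 can be costly when $C_\star$ is moderate, and we do not study computing time.

## 4. EXAMPLES

**Example 4.1 (collinear means).** Let $k\ge3$, $\alpha_i=\alpha$, $\Sigma_i=\Sigma$ and $\mu_j=ju$. Assume (A-i), and let $\Delta=\|u\|^2$ satisfy $\lambda=o(\Delta)$ and $\Delta=o(\sigma)$. In the reference model the class means are equally spaced on a line. The squared Mahalanobis distance between neighbours is
$$\frac{\Delta^2}{\sigma^2}\min_c\sum_jn_j(j-c)^2\le\frac{|n|(k-1)^2\Delta^2}{4\sigma^2}.$$
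Equality holds asymptotically when nearly all observations are divided equally between $\pi_1$ and $\pi_k$. A distance of $2z_\alpha$ is necessary and $2z_{\alpha/2}$ is sufficient. Hence (A-ii) to (A-v) hold, and
$$C_\star\le\{1+o(1)\}\frac{16z_{\alpha/2}^2\sigma^2}{(k-1)^2\Delta^2},\qquad\text{whereas}\qquad C\ge\frac{8kz_{\alpha/(k-1)}^2\sigma^2}{\Delta^2}.$$
Plan II thus saves a factor of at least $k(k-1)^2/2$, even if the MRAC is told the exact separation. The factor is $6$ for $k=3$ and $40$ for $k=5$.

**Example 4.2 (two classes).** Let $k=2$, $\sigma_1=\sigma_2$ and $f=\|\Sigma_1-\Sigma_2\|_F^2$. Suppose that $0<d_{12}/\sigma+f/\sigma^2\to0$ and $(\rho_1-\rho_2)/\sigma\to c$, where $c^2<2(z_1+z_2)^2$. The limit in Lemma A.4(i), which is valid at any diverging scale, is a pair of normal laws. Their squared Mahalanobis distance is the limit of
$$\frac{c^2}{2}+\frac{n_1n_2d_{12}^2}{|n|\sigma^2}+\frac{|n|f^2}{8\sigma^4}.$$
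This must reach $(z_1+z_2)^2$, so
$$C_\star=\{1+o(1)\}\frac{4(z_1+z_2)^2-2c^2}{d_{12}^2/\sigma^2+f^2/(2\sigma^4)}.$$
This agrees with (1.2) when $\Sigma_1=\Sigma_2$ and $\Delta_{iL}=d_{12}$. It remains finite when the means and traces coincide, in which case $\Delta_{12}=0$ and (1.1) cannot hold.

**Example 4.3 (the exponent $3/2$ is sharp).** Take two Gaussian classes with equal means and
$$\Sigma_{1},\Sigma_2=\{\operatorname{diag}(1,2,3)\pm\epsilon\operatorname{diag}(1,-2,1)\}\otimes I_{p/3},\qquad p^{-1/4}\ll\epsilon\ll p^{-1/6}.$$
Example 4.2 gives $C_\star\asymp\epsilon^{-4}$, which can have any order strictly between $p^{2/3}$ and $p$. Compute $\bar x$, $S'$ and $S''$ from three independent samples of size $m$ from $\pi_1$, and consider $(x_0-\bar x)^TS'S''(x_0-\bar x)$. Its means under the two classes differ by $\operatorname{tr}\{(\Sigma_1-\Sigma_2)\Sigma_1^2\}\sim4\epsilon p/3$. Conditioning on $x_0-\bar x$ and using the variance formula for two-sample U-statistics shows that its variance is $O(p+p^2/m+p^3/m^2)$.

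For $p^{1/2}/\epsilon\ll m\ll\epsilon^{-4}$, a midpoint threshold therefore has vanishing errors for every $g$, with $o(C_\star)$ observations. So Theorem 3.3 fails if $3/2$ is replaced by any smaller exponent.

## A. APPENDIX

**Proof of Theorem 2.1.** Given all earlier data, the error frequency for class $i$ in Step 4 is an average of $t$ independent Bernoulli variables. By Hoeffding's inequality, it falls more than $\gamma_t$ below its mean with probability at most $\delta/(kt)$. Summing over $i$ and $t=2,4,\dots$ proves the first claim. Hence $e(i)\le(\alpha_i-\delta)+\delta$. □

### A.1. Preliminary Results

We choose units so that $\sigma=1$. Under (A-ii) we then have $\tau_{ij}\asymp1$, $\tau_{ij}\le1$ and $\operatorname{tr}\{(\Sigma_i\Sigma_j)^2\}\le\lambda^2\to0$.

It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence. We therefore assume that the numerical sequences below have limits in $[-\infty,\infty]$. The pilot sample is independent of all later samples. Once $\hat n$ is known to lie in a given set with probability tending to one, we may thus treat it as an arbitrary nonrandom member of that set.

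Write $\xi_{jr}=x_{jr}-\mu_j$ for the centred observations, and put
$$\bar\xi_j=\bar x_j-\mu_j,\qquad \tilde V_j=V_j(x_0)-\|\bar\xi_j\|^2,\qquad \nu_{ij}=(\mu_i-\mu_j)^T(\Sigma_i+\Sigma_j)(\mu_i-\mu_j).$$

**Lemma A.1.** *Assume (A-i) and (A-ii). Let the training sizes satisfy $n_j\asymp T\to\infty$. For $x_0\in\pi_i$ and $\xi_0=x_0-\mu_i$,*
$$\tilde V_j=\|\xi_0\|^2+d_{ij}-2\xi_0^T\bar\xi_j+O_P(\nu_{ij}^{1/2}),\qquad\|\xi_0\|^2=\rho_i+O_P(1),\tag{A.1}$$
$$Q_j(x_0)^{1/2}=\tau_{ij}^{1/2}+O_P(T^{-1/2}+\lambda+\nu_{ij}^{1/2}).\tag{A.2}$$
*Given the training sample, the law of $W=\{(n_j/\tau_{ij})^{1/2}\xi_0^T\bar\xi_j\}_{j\le k}$ converges weakly in probability to $N(0,I_k)$. The pilot estimators satisfy*
$$\operatorname{Var}\hat d_{ij}=O(m^{-2}+\nu_{ij}/m),\quad\operatorname{Var}\hat\tau_{ij}=O(m^{-2}+\lambda^2/m),\quad\operatorname{Var}\hat\rho_i=O(m^{-1}).\tag{A.3}$$

*Proof.* The remainder in (A.1) is $2(\mu_i-\mu_j)^T(\xi_0-\bar\xi_j)$, so (A.1) follows from Chebyshev's inequality and (A-i).

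Put $u=x_0-\mu_j$. Then $Q_j(x_0)^{1/2}$ is the sample standard deviation of the numbers $u^T\xi_{jr}-\bar\xi_j^T\xi_{jr}$. The sample standard deviation of the second terms is $O_P(T^{-1/2})$, because $E(\bar\xi_j^T\xi_{jr}-\rho_j/n_j)^2=O(1/n_j)$. By (A-i) with $A=uu^T$, the first terms have bounded kurtosis given $u$. Their sample standard deviation is therefore $\|\Sigma_j^{1/2}u\|\{1+O_P(T^{-1/2})\}$. Finally, $\|\Sigma_j^{1/2}(u-\xi_0)\|^2\le\nu_{ij}$ and $\xi_0^T\Sigma_j\xi_0=\tau_{ij}+O_P(\lambda)$. This proves (A.2).

For the conditional limit we use the two-copy argument of Hoeffding (1952). Define $W'$ from the same training sample and an independent copy $\xi_0'$ of $\xi_0$. Since $\xi_0^T\Sigma_j\xi_0'=O_P(\lambda)$, the covariance matrix of $(W,W')$ given $(\xi_0,\xi_0')$ tends to $I_{2k}$ in probability. Bounded kurtosis and Lyapunov's theorem give $(W,W')\Rightarrow N(0,I_{2k})$. For bounded continuous $\psi$, the conditional mean of $\psi(W)$ given the training sample thus has the required limiting mean and a vanishing variance.

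For (A.3), write
$$\hat d_{ij}-d_{ij}=2(\mu_i-\mu_j)^T(\bar\xi_i-\bar\xi_j)-2\bar\xi_i^T\bar\xi_j+\sum_{h\in\{i,j\}}\sum_{r\ne r'}\frac{\xi_{hr}^T\xi_{hr'}}{m(m-1)}$$
and take second moments. Next, $\hat\tau_{ij}$ is a two-sample U-statistic with kernel $\{(x-x')^T(y-y')\}^2/4$. Two applications of (A-i) bound the second moment of this kernel, and its first-order projections have variance $O(\lambda^2)$. Lastly, $\hat\rho_i$ is a U-statistic whose kernel $\|x-x'\|^2/2$ has bounded variance. □

**Lemma A.2.** *Let the laws $N(\theta_i,\Omega)$, $i\in K$, have densities $\phi_i$ and margin $M$, where $\Omega>O$ and $|K|\ge2$. The margin is attained, and there is a probability vector $q$ such that $\sum_iq_i(\alpha_i-e_i)\le M$ for every rule. If $M\ge0$, then the $\theta_i$ are distinct, all $q_i$ are positive, and every rule attaining the margin equals $\arg\max_iq_i\phi_i$ almost everywhere.*

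*Proof.* The set of error vectors is compact and convex, so the first assertions follow from the minimax theorem. A rule attaining the margin is then Bayes for $q$. If $M\ge0$, its errors are below $1/2$, so the $\theta_i$ are distinct and every class is chosen with positive probability. Since the densities are positive, this forces $q_i>0$. Ties among the $q_i\phi_i$ then have measure zero. □

Say that classes $i$ and $l$ are *separated* if some score is positive with probability tending to one under $\pi_i$, and negative with probability tending to one under $\pi_l$. Only the existence of such a score matters, so its coefficients may depend on the populations and the training sample. By Lemma A.1, for $x_0\in\pi_h$ with $h\in\{i,l\}$,
$$\tilde V_i+\tilde V_l=2\rho_h+d_{il}+O_P(1+\nu_{il}^{1/2}).\tag{A.4}$$

**Lemma A.3.** *Let $m_0\to\infty$, and consider a nonrandom stage $t$ with $m_0=o(t)$. Suppose that the classes can be partitioned into groups with the following properties at this stage.*

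*(i) Classes in different groups are separated.*

*(ii) For each group $K$ with $|K|\ge2$, there is a vector of scores whose law under $\pi_i$, $i\in K$, given the training sample, converges weakly in probability to $N(\theta_i,\Omega)$. Here $\Omega>O$, and the limiting family has positive margin.*

*Then the procedure stops by stage $t$ with probability tending to one.*

*Proof.* Between groups, take $f_{il}$ to be a separating score. Within a group, take $f_{il}=\log\{q_i\phi_i/(q_l\phi_l)\}$ from Lemma A.2, evaluated at the vector in (ii). This is a score. For some $\eta>0$, the resulting classifier has conditional errors at most $\alpha_i-\eta$ with probability tending to one.

The decision regions of extended geometric classifiers are Boolean combinations of at most $k^2$ half-spaces in $\mathbb R^{2k}$. Their Vapnik–Chervonenkis dimension is therefore bounded in terms of $k$. By the uniform law of large numbers for such classes, the frequencies in Step 3 are uniformly within $o_P(1)$ of the conditional errors. The selected classifier thus has errors at most $\alpha_i-\eta+o_P(1)$. Since $\delta+\gamma_t\to0$, it passes Step 4 with probability tending to one. □

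If the procedure stops by stage $t$, with final pilot size $m$, then
$$|\hat n|\le N\le km+|\hat n|+5kt.\tag{A.5}$$

### A.2. Proof of Theorem 3.1

By (A.3),
$$\hat n_j=4\kappa s_j^{-2}\min(\sigma_j,\sigma_{(j)})^2+o_P(C).$$
Comparison with (1.2) gives $|\hat n|\le\{\kappa+o_P(1)\}C$. Fix $\varepsilon>0$, let $t$ be the power of two in $[\varepsilon C,2\varepsilon C)$, and let $(\hat n_j+t)/C\to w_j$. By (A.5), the bound on $N$ follows once we verify the hypotheses of Lemma A.3. We use Lemma A.1 with $T=C$.

Fix $i\ne l$ and put $\zeta=|\rho_i-\rho_l|$. Since $\rho_i\asymp\rho_l$, we have $\Delta_{il}-d_{il}\asymp\zeta^2/\rho_i$ and $\Delta_{il}\asymp\Delta_{li}$. Thus (A-iii) gives $\nu_{il}=o(\Delta_{il}^2)$. There are two cases.

*Case 1: $d_{il}=O(\zeta^2/\rho_i)$.* Here $\Delta_{il}\asymp\zeta^2/\rho_i=O(\zeta)$, so (A-iii) gives $\zeta\to\infty$ and $\nu_{il}=o(\zeta^2)$. The pair is separated by (A.4).

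*Case 2: $\zeta^2/\rho_i=o(d_{il})$.* Here $\nu_{il}=o(d_{il}^2)$ and $d_{il}\ge\{1-o(1)\}\max(\Delta_{iL},\Delta_{lL})$. If $C^{1/2}d_{il}\to\infty$, then $\tilde V_l-\tilde V_i$ separates the pair. Otherwise $\nu_{il}=o(1/C)$. In that event (A.4) separates the pair if $\zeta\to\infty$. Also, (A.2) with $j=i$ or $j=l$ separates it unless
$$\|\Sigma_i-\Sigma_l\|_F^2=(\tau_{ii}-\tau_{li})+(\tau_{ll}-\tau_{il})\to0.$$

Define groups by the equivalence relation
$$d_{il}=O(C^{-1/2}),\qquad\rho_i-\rho_l=O(1),\qquad\|\Sigma_i-\Sigma_l\|_F\to0.$$
We have verified (i) of Lemma A.3, and all pairs within a group fall under Case 2.

Let $K$ be a group with $|K|\ge2$. The $\tau_{ij}$ with $i,j\in K$ have a common limit $\tau_K$. Let $\bar d_{ij}$, $\bar s_j$ and $\bar\beta_{ij}$ be the limits of $d_{ij}$, $s_j$ and $\beta_{ij}$ multiplied by $C^{1/2}$. For distinct $i,j\in K$ they are finite by Case 2, and positive by (1.2) and Case 2. By Lemma A.1, under $\pi_i$ the differences of the $C^{1/2}\tilde V_j$, $j\in K$, converge conditionally to the differences of independent variables
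$$U_j\sim N(\bar d_{ij},4\tau_K/w_j).$$

For $j\in K$ we have $\min(\sigma_j,\sigma_{(j)})^2\to\tau_K$, so $w_j\ge4\tau_K\bar s_j^{-2}\lim\kappa+\varepsilon$. Hence there is $\kappa'>\lim\kappa$ with $4\tau_K/w_j\le\bar s_j^2/\kappa'$ for all $j\in K$. Add independent normal noise to raise the variances to $\bar s_j^2/\kappa'$. As in the MRAC, choose $i$ when
$$U_i-U_l<\bar d_{il}\frac{z_i-z_l}{z_i+z_l}\quad\text{for all }l\in K\setminus\{i\}.$$
Under class $i$ this has probability at least
$$P(\bar s_iZ_i-\bar s_lZ_l<\kappa'^{1/2}\bar\beta_{il}\text{ for all }l\in K\setminus\{i\}),$$
which exceeds $1-\alpha_i$ by (3.1). The margin is positive, and (ii) of Lemma A.3 holds.

It remains to prove almost sure termination. Replace $V_j$ by $V_j^\circ(x)=\|x-\mu_j\|^2$, so that (A.1) holds with $\bar\xi_j=0$. Then thresholding $V_i^\circ+V_l^\circ$ distinguishes every pair in Case 1, and $V_l^\circ-V_i^\circ$ every pair in Case 2, with vanishing errors. So for all large $p$ there are affine functions $f_{il}^\circ=-f_{li}^\circ$ of the $V_j^\circ$ with
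$$P\{f_{il}^\circ(x_0)>0\text{ for all }l\ne i\}>1-\min_j\alpha_j/4\qquad(x_0\in\pi_i).$$
Fix such a $p$ and let $t\to\infty$. Since $\bar x_j\to\mu_j$ almost surely, Fatou's lemma shows that the same functions of the $V_j$ eventually have conditional errors below $\min_j\alpha_j/4$. As $\delta\le\min_j\alpha_j/4$, the last paragraph of the proof of Lemma A.3 shows that the probability of stopping by stage $t$ tends to one. □

### A.3. The Reference Model

We compare experiments in the manner of Le Cam (1986), proving the approximations that we need. Two elementary facts are used.

First, a margin changes by at most $\eta$ if each law changes by at most $\eta$ in total variation.

Second, let $Z_r$ be independent standard normal variables. If $\max_r|u_r|\to0$, $\sum u_r^2\to u^2>0$ and $\sum v_r^2\to0$, then
$$\sum_r\{u_r(Z_r^2-1)+v_rZ_r\}\to N(0,2u^2)\quad\text{in total variation}.\tag{A.6}$$
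Indeed, the characteristic functions converge pointwise and have modulus at most $\prod_r(1+4u_r^2s^2)^{-1/4}$. Splitting the indices into four blocks, each with $\sum u_r^2\ge u^2/5$, bounds this by the integrable function $(1+4u^2s^2/5)^{-1}$. Fourier inversion and Scheffé's lemma give (A.6).

From now on $T=C_\star$ and $\mathbf 1=(1,\dots,1)$. Define
$$a_{ilj}=\lim T^{1/2}(d_{ij}-d_{lj}),\quad b_{ilj}=\lim T^{1/2}(\tau_{ij}-\tau_{lj}),\quad c_{il}=\lim(\rho_i-\rho_l),\quad\bar\tau_{ij}=\lim\tau_{ij}.$$
Put $i$ and $l$ in the same group if $c_{il}$ and all $a_{ilj}$, $b_{ilj}$ are finite. This is an equivalence relation.

For a group $K$, fix $o\in K$. For $w\in(0,\infty)^k$, define a model $\mathcal G_K(w)$ as follows. Under $i\in K$, take independent variables
$$U_j\sim N(a_{ioj},4\bar\tau_{oj}/w_j),\quad L_j\sim N(b_{ioj},2\bar\tau_{oj}^2/w_j)\quad(j\le k),\qquad R_0\sim N(c_{io},2\bar\tau_{oo}).$$
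We observe the differences of the $U_j$, the $L_j$, and $R_0$. Let $M_K(w)$ be the margin of this model, and put $M_\infty(w)=\min_KM_K(w)$.

**Lemma A.4.** *Assume that $\liminf\min\tau_{ij}>0$ and $T\to\infty$.*

*(i) If $n/T\to w\in(0,\infty)^k$, then on each group $K$ a sufficient statistic of the reference model converges in total variation to $\mathcal G_K(w)$. Moreover, $M(n)\to M_\infty(w)$.*

*(ii) Under (A-iv), if $M_\infty(w)\ge0$ and $w_j'>w_j$ for all $j$, then $M_\infty(w')>0$.*

*(iii) Under (A-iv), $M_\infty(w)<0$ whenever $|w|<1$.*

*(iv) If every $|c_{il}|$ is $0$ or $\infty$, the second part of (A-iv) holds.*

*Proof.* (i) Let $\bar Y_j$ and $4\hat v_j$ be the sample mean and variance of $Y_{j1},\dots,Y_{jn_j}$. The differences of the $T^{1/2}(\bar Y_j-d_{oj})$, the variables $T^{1/2}(\hat v_j-\tau_{oj})$, and $R-\rho_o$ form a sufficient statistic. These three parts are independent. By (A.6) they converge in total variation to $\mathcal G_K(w)$.

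Now let $i$ and $l$ lie in different groups. If $c_{il}$ or some $b_{ilj}$ is infinite, then $R$ or $\hat v_j$ distinguishes them with vanishing errors. Suppose that some $a_{ilj}$ is infinite. The numbers $d_{ij}-d_{lj}$, $j\le k$, include $\pm d_{il}$, so their range is at least their largest absolute value. Hence
$$T^{1/2}|(d_{ij}-d_{ij'})-(d_{lj}-d_{lj'})|\to\infty\quad\text{for some }j,j',\tag{A.7}$$
and $\bar Y_j-\bar Y_{j'}$ distinguishes them. The group can thus be identified with vanishing error, which gives $M(n)\to M_\infty(w)$.

(ii) Fix a group $K$. Write its observation as $(v,R_0)$, where $v\in\mathbb R^{2k-1}$. If $v$ has the same mean for all $i\in K$, then $M_K$ does not depend on $w$. It is positive by (i), applied to the allocation in (A-iv) increased by $T\mathbf 1$.

Otherwise, suppose that $M_K(w')\le0$. The model $\mathcal G_K(w)$ arises from $\mathcal G_K(w')$ by adding independent nondegenerate normal noise to $v$. Add this noise and apply an optimal rule for $w$. This gives a randomized rule for $w'$ with errors at most $\alpha_i$. So $M_K(w')=0$, and this rule attains the margin. By Lemma A.2 it equals the nonrandomized rule $\arg\max_iq_i\phi_i$ almost everywhere.

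A Gaussian convolution of a $[0,1]$-valued function can take the value $0$ or $1$ only if it is constant. Hence the rule depends on $R_0$ alone. Its cells are polyhedra with nonempty interiors, so they are slabs in the $R_0$ direction. For adjacent slabs, $\log\{q_i\phi_i/(q_l\phi_l)\}$ vanishes on a hyperplane $R_0=\text{constant}$. This forces the means of $v$ under $i$ and $l$ to agree. All the means of $v$ therefore agree, a contradiction.

(iii) Otherwise (ii) gives $w'$ with $|w'|<1$ and $M_\infty(w')>0$. By (i), this contradicts (3.3).

(iv) Monotonicity gives $M(T\mathbf 1)\ge0$, so $M_\infty(\mathbf 1)\ge0$. Any two classes in $\mathcal G_K(\mathbf 1)$ are therefore at Mahalanobis distance at least $z_{\alpha_i}+z_{\alpha_l}$. Since $c_{il}=0$ within groups, passing to $J\mathbf 1$ multiplies these distances by $J^{1/2}$. For an integer $J$ depending only on $k$ and the thresholds, the nearest-mean rule gives $M_\infty(J\mathbf 1)\ge\min_i\alpha_i/2$. Now apply (i). □

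The next lemma shows that the reference model describes the distances from $x_0$ to the training vectors, and that scores retain the information in them.

**Lemma A.5.** *Assume (A-i), (A-ii) and (A-v), with $T\to\infty$ and training sizes $n/T\to w\in(0,\infty)^k$.*

*(i) Classes in different groups are separated.*

*For Gaussian populations, the following also hold for each group $K$ and $x_0\in\pi_i$, $i\in K$, conditionally on the training sample.*

*(ii) An invertible affine map, not depending on $i$, takes $(\|x_0-x_{jr}\|^2)_{j,r}$ to a vector whose law is within $o_P(1)$ in total variation of the $i$th law of the reference model.*

*(iii) A vector of scores, not depending on $i$, converges weakly in probability to the $i$th law of $\mathcal G_K(w)$.*

*Proof.* (i) By (A-v), $\nu_{ij}\le2\lambda d_{\max}=o(1/T)$ and $\lambda^2=o(1/T)$. Under $\pi_h$, Lemma A.1 therefore gives
$$\tilde V_j-\tilde V_{j'}=d_{hj}-d_{hj'}+O_P(T^{-1/2}),\qquad Q_j(x_0)=\tau_{hj}+O_P(T^{-1/2}).$$
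If some $a_{ilj}$ is infinite, use the first relation and (A.7). If some $b_{ilj}$ is infinite, use the second. If $c_{il}$ is infinite, use (A.4).

(ii) Put the origin at $\mu_o$. Let $X$ be the $|n|\times p$ training matrix. Let $H$ have $|n|-1$ orthonormal rows orthogonal to the constant vector, and put $y=HXx_0$. Given $X$, the vector of squared distances is an invertible affine function of $(y,V_o(x_0))$. Under $\pi_i$,
$$y\mid X\sim N(HX\mu_i,F_i),\qquad F_i=HX\Sigma_iX^TH^T.$$
The counterpart of $y$ in the reference model is $y^\circ=-H(Y-E_oY)/2$, which has law $N(H\chi_i,B_i)$. Here $\chi_i$ has $(j,r)$ entry $(d_{oj}-d_{ij})/2$, and $B_i=HD_iH^T$, where $D_i$ is diagonal with $(j,r)$ entry $\tau_{ij}$. The eigenvalues of $B_i$ are bounded away from $0$ and $\infty$. Both $\|\chi_i\|$ and $\|B_i-B_o\|_F$ are bounded. We claim that
$$\|HX\mu_i-H\chi_i\|+\|F_o-B_o\|_{\rm op}+\|(F_i-F_o)-(B_i-B_o)\|_F=o_P(1).\tag{A.8}$$

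For the first term, $2\mu_j^T\mu_i=d_{oj}+d_{oi}-d_{ij}$ gives $H(EX)\mu_i=H\chi_i$. Moreover, $E\|(X-EX)\mu_i\|^2\le|n|\lambda d_{\max}\to0$.

For the second term, $\|(EX)\Sigma_o^{1/2}\|_F^2\le|n|\lambda d_{\max}\to0$, so it suffices to treat $X-EX$. For a unit vector $u$, the vector $Z=\Sigma_o^{1/2}(X-EX)^Tu$ is centred normal. Its covariance matrix $\Omega$ has trace $u^TD_ou\le1$ and operator norm at most $\lambda^2$. Laurent and Massart (2000, Lemma 1) give
$$P\{|\|Z\|^2-\operatorname{tr}\Omega|>2\|\Omega\|_Fs^{1/2}+2\|\Omega\|_{\rm op}s\}\le2e^{-s}.$$
Take $s=3|n|$ and a union bound over a $1/4$-net of the unit sphere with at most $9^{|n|}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence
$$\|(X-EX)\Sigma_o(X-EX)^T-D_o\|_{\rm op}=O_P(\lambda T^{1/2}+\lambda^2T)=o_P(1).$$

For the third term, put $\Gamma=\Sigma_i-\Sigma_o$, so that $\|\Gamma\|_{\rm op}\le\lambda$. An off-diagonal entry of $X\Gamma X^T-(D_i-D_o)$ has second moment
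$$\operatorname{tr}\{\Gamma(\Sigma_j+\mu_j\mu_j^T)\Gamma(\Sigma_{j'}+\mu_{j'}\mu_{j'}^T)\}.$$
A diagonal entry has second moment $2\operatorname{tr}\{(\Gamma\Sigma_j)^2\}+4\mu_j^T\Gamma\Sigma_j\Gamma\mu_j+(\mu_j^T\Gamma\mu_j)^2$. The expected squared Frobenius norm is therefore
$$O\{T^2(\lambda^2\|\Gamma\|_F^2+\lambda^3d_{\max}+\lambda^2d_{\max}^2)\}.\tag{A.9}$$
Within a group, $\|\Gamma\|_F^2=(\tau_{ii}-\tau_{oi})-(\tau_{io}-\tau_{oo})=O(T^{-1/2})$. In the proportional case, $\|\Gamma\|_F\le|\rho_i-\rho_o|/\rho_o=O(\lambda)$, since $\tau_{oo}\le\lambda\rho_o$. In either case (A.9) tends to zero by (A-v). This proves (A.8).

Let $A=B_o^{1/2}F_o^{-1/2}$, which exists with probability tending to one. By (A.8), $\|A-I\|_{\rm op}=o_P(1)$. Also
$$AF_iA^T-B_i=A(F_i-F_o)A^T-(B_i-B_o)$$
has Frobenius norm $o_P(1)$, and $\|AHX\mu_i-H\chi_i\|=o_P(1)$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the conditional law of $Ay$ is within $o_P(1)$ of the law of $y^\circ$ in total variation.

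We next treat $V_o(x_0)$ given $y$. Write $x_0=\mu_i+\Sigma_i^{1/2}z$ with $z\sim N(0,I_p)$. Let $\Pi$ be the orthogonal projection onto the row space of $HX\Sigma_i^{1/2}$. Given $(X,y)$, the vector $x_0-\bar x_o$ has law $N(u,\Sigma')$, where
$$u=\mu_i-\bar x_o+\Sigma_i^{1/2}\Pi z,\qquad\Sigma'=\Sigma_i^{1/2}(I-\Pi)\Sigma_i^{1/2}.$$
The matrix $\Sigma_i-\Sigma'$ has rank at most $|n|$ and norm at most $\lambda$. Thus $\operatorname{tr}(\Sigma'^2)=\tau_{ii}+o(1)$. For the same reason, both $\operatorname{Var}(\|u\|^2\mid X)$ and $E(u^T\Sigma'u\mid X)$ are at most a constant times
$$|n|\lambda^2+(\mu_i-\bar x_o)^T\Sigma_i(\mu_i-\bar x_o).$$
This has mean at most $|n|\lambda^2+\lambda d_{\max}+1/n_o\to0$. Hence $u^T\Sigma'u=o_P(1)$, and
$$\|u\|^2+\operatorname{tr}\Sigma'=\rho_i+\|\mu_i-\bar x_o\|^2+o_P(1)=\rho_i+\|\bar x_o\|^2+o_P(1).$$
The last step uses $d_{io}=O(T^{-1/2})$. By (A.6), the law of $V_o(x_0)-\|\bar x_o\|^2$ given $(X,y)$ is within $o_P(1)$ of $N(\rho_i,2\tau_{ii})$ in total variation. So $(Ay,V_o(x_0)-\|\bar x_o\|^2)$ is the vector required in (ii).

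(iii) The quantity $T^{1/2}x_0^TS_jx_0$ is a quadratic form $y^TG_jy$ with $\|G_j\|_F=O(1)$. The quantity $T^{1/2}x_0^TS_j\bar x_j$ is a linear form in $y$ whose coefficient vector has squared norm $T\bar x_j^TS_j\bar x_j/(n_j-1)$. Since $\bar x_j$ and $S_j$ are independent, this has mean $O(\lambda d_{\max}+1/T)\to0$. Thus, up to terms depending only on $X$,
$$T^{1/2}Q_j(x_0)=y^TG_jy+o_P(1).$$
Up to such terms, $T^{1/2}\{V_j(x_0)-V_{j'}(x_0)\}$ is a linear form in $y$ with a bounded coefficient vector.

Replacing $y$ by $Ay$ changes these linear forms by $o_P(1)$. It changes $y^TG_jy$ by $y^TG_j'y$, where $G_j'=A^TG_jA-G_j$ has Frobenius norm $o_P(1)$. Since $\|F_i-F_o\|_F$, $\|F_i\|_{\rm op}$ and $\|HX\mu_i\|$ are $O_P(1)$, this change equals $\operatorname{tr}(G_j'F_o)+o_P(1)$. The first term does not depend on $i$ or $x_0$, and can be absorbed into the score.

Evaluated at $y^\circ$, these linear and quadratic forms are, up to centring, the first two parts of the sufficient statistic in Lemma A.4(i). Adjoining $V_o(x_0)-\|\bar x_o\|^2-\rho_o$ and using (ii) proves (iii). □

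### A.4. Proof of Theorem 3.2

For $m\le T$, put
$$\Xi_m=m^{3/2}\sum_{i,j}\{(\hat d_{ij}-d_{ij})^2+(\hat\tau_{ij}-\tau_{ij})^2\}+\sum_i(\hat\rho_i-\rho_i)^2.$$
By (A.3) and (A-v), $E\Xi_m=O(m^{-1/2})$. Summing over the pilot sizes $m=m_0,2m_0,\dots$ gives $\max_{m\le T}\Xi_m=o_P(1)$. When $\Xi_m$ is small and $|n|\le m^{3/2}$, the Kullback–Leibler divergence between the estimated and true laws in (3.2) is $O(\Xi_m)$. Therefore
$$\max_{m\le T}\ \max_{|n|\le m^{3/2}}|\hat M_m(n)-M(n)|=o_P(1).\tag{A.10}$$

Fix $\varepsilon>0$. Let $n^\star$ attain (3.3), and put $n'=n^\star+\lceil\varepsilon T\rceil\mathbf 1$. Monotonicity and Lemma A.4(i) give $M_\infty(\lim n^\star/T+\varepsilon\mathbf 1/2)\ge0$. Hence $\lim M(n')>0$ by Lemma A.4(ii).

Let $m_1$ be the first pilot size with $m_1^{3/2}\ge|n'|$. Then $m_1\le\max(m_0,2|n'|^{2/3})=o(T)$. By (A.10), the pilot ends by $m_1$ with probability tending to one. If it ends earlier, then $|\hat n|\le m^{3/2}<|n'|$. If it ends at $m_1$, minimality gives $|\hat n|\le|n'|$ with probability tending to one. In both cases $M(\hat n)\ge-o_P(1)$.

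Treat $\hat n$ as a nonrandom sequence with these properties, and let $\hat n/T\to w^\circ$. By monotonicity and Lemma A.4(i), $M_\infty(w^\circ+\eta\mathbf 1)\ge0$ for all $\eta>0$. Part (iii) of that lemma gives $|w^\circ|\ge1$. Part (ii) gives $M_\infty(w^\circ+\eta\mathbf 1)>0$ for all $\eta>0$.

Let $t$ be the power of two in $[\varepsilon T,2\varepsilon T)$. For Gaussian populations, Lemma A.5(i) and (iii) verify the hypotheses of Lemma A.3.

For populations with a common covariance matrix, Lemma A.5(i) still applies. The laws of $L_j$ and $R_0$ do not depend on the class, so these variables can be dropped without changing any margin. By Lemma A.1, the differences of the $T^{1/2}(\tilde V_j-d_{oj})$ converge conditionally to those of the $U_j$. So Lemma A.3 applies again.

By (A.5), with probability tending to one,
$$\{1-o(1)\}T\le N\le\{1+11k\varepsilon+o(1)\}T.$$
Since $\varepsilon$ is arbitrary, $N/T\to1$ in probability. The error bound is Theorem 2.1. □

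### A.5. Proof of Theorem 3.3

We average over motions, as in the Hunt–Stein argument. Choose a finite set $\mathcal W\subset(0,\infty)^k$ whose members have $|w|<1$, such that every nonnegative vector with sum at most $1-\varepsilon$ lies coordinatewise below some member.

For each $w\in\mathcal W$, Lemma A.4(iii) gives a group $K$ with $M_K(w)<0$. By Lemma A.2, there is a probability vector $q^w$ on $K$ such that $\sum_iq_i^w(e_i-\alpha_i)\ge2\eta$ for every rule in $\mathcal G_K(w)$. The same $\eta>0$ serves for all $w$.

Let $X$ now denote independent infinite samples from the unmoved populations. Let $X_w$ consist of the first $\lceil Tw_j\rceil$ observations from each $\pi_j$. By Lemmas A.5(ii) and A.4(i), there is an event depending only on $X$, with probability tending to one, on which
$$\sum_iq_i^w(e_i-\alpha_i)\ge\eta\tag{A.11}$$
for every $w\in\mathcal W$ and every randomized rule that uses $x_0$ only through its distances to the points of $X_w$. The errors here are conditional on $X$, and the rule may depend on $X$.

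Draw $O$ from Haar measure on the orthogonal group and $v\sim N(0,s^2I_p)$, independently of everything else. Run the procedure, with auxiliary randomness $\omega$, on the data $g(X)$, where
$$g(x)=O(x-x_{11})+v.$$
Let $\mathcal E_w$ be the event that it stops with $N_j\le Tw_j$ for all $j$. This event, and the classifier $\varphi$ returned on it, are determined by $\omega$ and $g(X_w)$.

Let $\mathcal H_w$ be the compact group of motions that fix every point of $X_w$. Each $h\in\mathcal H_w$ fixes $x_{11}$, so $g\circ h$ has the same law as $g$ given $(X,\omega)$. Replacing $g$ by $g\circ h$ changes neither $\mathcal E_w$ nor the classifier returned on it. In an expectation over $\mathcal E_w$, we may therefore replace $\tilde e(i)$ by the error of the randomized rule
$$x_0\mapsto\varphi\{g(h(x_0))\},\qquad h\text{ uniform on }\mathcal H_w.$$
Two points with the same distances to the points of $X_w$ lie in the same orbit of $\mathcal H_w$. So this rule uses only those distances, and (A.11) gives
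$$E\Big[1(\mathcal E_w)\sum_iq_i^w\{\tilde e(i)-\alpha_i\}\Big]\ge\eta P(\mathcal E_w)-o(1).\tag{A.12}$$

Replacing $g$ by $x\mapsto Ox+v$ changes the law of $(g,X,\omega)$ by at most $E\|x_{11}\|/s$ in total variation. Choose $s=s_p$ so that this tends to zero. Then (A.12) also holds with $g$ independent of $(X,\omega)$, that is, under a mixture of the laws $P_g$.

Under the hypothesis of (a), the left side of (A.12) has upper limit at most zero. Thus $P(\mathcal E_w)\to0$ for every $w$. These events cover $\{N\le(1-\varepsilon)T\}$, so its probability under the mixture tends to zero. So does its infimum over $g$, which proves (a).

For (b), suppose that $|n|\le(1-\varepsilon)T$ along a subsequence. Along a further subsequence, $n\le Tw$ coordinatewise for one $w\in\mathcal W$, and so $P(\mathcal E_w)\to1$. The left side of (A.12) is then at most $\sum_iq_i^w\{\sup_ge(i)-\alpha_i\}+o(1)$, whose upper limit is at most zero. The right side tends to $\eta>0$, a contradiction. □

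## REFERENCES

- Abramovich, F. and Pensky, M. (2019). Classification with Many Classes: Challenges and Pluses, *Journal of Multivariate Analysis* 174: 104536.
- Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I., and Lei, L. (2025). Learn Then Test: Calibrating Predictive Algorithms to Achieve Risk Control, *Annals of Applied Statistics* 19: 1641–1662.
- Aoshima, M. and Yata, K. (2011). Two-Stage Procedures for High-Dimensional Data, *Sequential Analysis* 30: 356–399.
- Aoshima, M. and Yata, K. (2014). A Distance-Based, Misclassification Rate Adjusted Classifier for Multiclass, High-Dimensional Data, *Annals of the Institute of Statistical Mathematics* 66: 983–1010.
- Aoshima, M. and Yata, K. (2015). Geometric Classifier for Multiclass, High-Dimensional Data, *Sequential Analysis* 34: 279–294.
- Aoshima, M. and Yata, K. (2019a). High-Dimensional Quadratic Classifiers in Non-Sparse Settings, *Methodology and Computing in Applied Probability* 21: 663–682.
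- Aoshima, M. and Yata, K. (2019b). Distance-Based Classifier by Data Transformation for High-Dimension, Strongly Spiked Eigenvalue Models, *Annals of the Institute of Statistical Mathematics* 71: 473–503.
- Bechhofer, R. E. (1954). A Single-Sample Multiple Decision Procedure for Ranking Means of Normal Populations with Known Variances, *Annals of Mathematical Statistics* 25: 16–39.
- Dobbin, K. K. and Simon, R. M. (2007). Sample Size Planning for Developing Classifiers Using High-Dimensional DNA Microarray Data, *Biostatistics* 8: 101–117.
- Dutta, S. and Ghosh, A. K. (2016). On Some Transformations of High Dimension, Low Sample Size Data for Nearest Neighbor Classification, *Machine Learning* 102: 57–83.
- Fu, W. J., Dougherty, E. R., Mallick, B., and Carroll, R. J. (2005). How Many Samples Are Needed to Build a Classifier: A General Sequential Approach, *Bioinformatics* 21: 63–70.
- Hall, P. and Pham, T. (2010). Optimal Properties of Centroid-Based Classifiers for Very High-Dimensional Data, *Annals of Statistics* 38: 1071–1093.
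- Hoeffding, W. (1952). The Large-Sample Power of Tests Based on Permutations of Observations, *Annals of Mathematical Statistics* 23: 169–192.
- Hyodo, M., Yamada, Y., and Furukawa, H. (2015). Estimation of Misclassification Probability for Multi-Class Classification Based on the Euclidean Distance in High-Dimensional Data, Technical Report 15-09, Hiroshima University.
- Ishii, A., Yata, K., and Aoshima, M. (2022). Geometric Classifiers for High-Dimensional Noisy Data, *Journal of Multivariate Analysis* 188: 104850.
- Laurent, B. and Massart, P. (2000). Adaptive Estimation of a Quadratic Functional by Model Selection, *Annals of Statistics* 28: 1302–1338.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*, New York: Springer.
- Rava, B. and Gang, B. (2026). Neyman–Pearson Classification with Indecisions: Simultaneous Control of Selective Type I and Type II Errors, arXiv:2610.04233.
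- Tong, X., Feng, Y., and Li, J. J. (2018). Neyman–Pearson Classification Algorithms and NP Receiver Operating Characteristics, *Science Advances* 4: eaao1659.
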